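\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HN}{\mathcal{N}_h}
\newcommand{\Nuc}{\mathcal{N}}
\newcommand{\HV}{\mathcal{V}_h}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\excess}{excess}
\DeclareMathOperator{\len}{len}

\title{How Far Is the Happy Nucleolus from a Distance Tariff?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a vehicle routing game with symmetric metric distances, unit demands and capacity $k\geq2$. The simplest tariff charges each customer a $1/k$ share of the round trip from the depot. We prove that the happy nucleolus agrees with this tariff for \emph{every} customer, up to an error that depends only on $k$ and on the length $\delta$ of a longest edge in a minimum spanning tree on the customers and the depot. Nobody pays more than $O(\delta\log k)$ below the tariff, or more than
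\[
O\Big(\delta\cdot\sqrt{\log_2 k}\cdot 2^{\sqrt{2\log_2 k}}\Big)
\]
above it. For general metrics, both bounds are tight up to constant factors. The ordinary nucleolus admits no bound in terms of $k$ and $\delta$, even on a line.

For $n$ uniformly random customers in the unit square and $k\leq n^{1/2-\varepsilon}$, we obtain an asymptotic formula for all entries of the happy nucleolus. The exponent $1/2$ is best possible.
\end{abstract}

\section{Introduction}

We ask what an individual customer pays when the cost of a vehicle fleet is shared fairly.

\begin{definition}[Capacitated routing game]
Let $P$ be a finite set of \emph{players}, $d$ a \emph{depot}, and $k\geq2$ an integer \emph{capacity}. Let $w$ be a symmetric metric on $P\cup\{d\}$, where several players may share a location. For $T\subseteq P$, let $\len(T)$ be the length of a shortest closed walk through $T\cup\{d\}$. A \emph{tour} is a set of at most $k$ players. The cost $c(S)$ of a \emph{coalition} $S\subseteq P$ is the minimum total length of a partition of $S$ into tours.
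\end{definition}

The function $c$ is monotone and subadditive, and $c(T)=\len(T)$ for every tour $T$. Given a cost allocation $y\in\bR^P$, we call $y_p$ the \emph{price} of $p$, and set $y(S)\coloneqq\sum_{p\in S}y_p$ and $\excess(S,y)\coloneqq c(S)-y(S)$. The allocation is \emph{happy} if no excess is negative. Sorting all excesses in non-decreasing order gives the vector $\theta(y)$.

\begin{definition}[Nucleolus \cite{schmeidler}, happy nucleolus \cite{blauth}]
Let $\HV$ be the largest total $y(P)$ of a happy allocation. The happy allocations with this total form the \emph{happy core}. The \emph{nucleolus} $\Nuc$ and the \emph{happy nucleolus} $\HN$ are the unique lexicographic maximizers of $\theta(y)$ subject to $y(P)=c(P)$ and $y(P)=\HV$, respectively.
\end{definition}

We compare these allocations with a tariff that looks at each player separately.

\begin{definition}[Radial price, spacing]
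The \emph{radial price} of $p\in P$ is $r_p\coloneqq 2w(d,p)/k$. The \emph{spacing} $\delta$ of the game is the length of a longest edge in a minimum spanning tree on $P\cup\{d\}$.
\end{definition}

Three simple facts are used throughout. The excess of a coalition is the sum of the excesses of the tours in an optimum partition. The allocation $r$ is happy, because a tour has to reach its farthest player. By uniqueness, players at the same location have the same price in $\HN$. We write $\log$ for $\log_2$ and $a^+$ for $\max\{a,0\}$, and set
\[
\Gamma(k)\ \coloneqq\ \sqrt{\log k}\cdot2^{\sqrt{2\log k}}\enspace.
\]
This function is $k^{o(1)}$, but it grows faster than every power of $\log k$.

\subsection{Related Work and Our Results}

The nucleolus of vehicle routing games has been computed by constraint generation \cite{gothe,engevall}. Blauth, Ellerbrock, Traub and Vygen \cite{blauth} introduced the happy nucleolus and computed it in time polynomial in the number of tours, which can be of order $|P|^k$. Ebert and Ellerbrock \cite{ebert} showed that it need not lie below the nucleolus player by player. They also designed a heuristic and ran it on random Euclidean instances with 1000 players, where the exact answer was out of reach. This leads to our question: can the individual entries of the happy nucleolus be read off from the geometry of the instance?

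The radial price is the natural candidate. Tour partitioning, due to Haimovich and Rinnooy Kan \cite{haimovich} and refined by Altinkemer and Gavish \cite{altinkemer}, gives $r(S)\leq c(S)\leq r(S)+\len(P)$. For $y$ in the happy core, apply this to $S=\{p:y_p>r_p\}$ and use $y(P)\geq r(P)$. The result is
\[
\sum_{p\in P}|y_p-r_p|\ \leq\ 2\len(P)\ \leq\ 4\delta|P|\enspace.
\]
So the \emph{average} deviation is $O(\delta)$, but the bound for a single player grows with $|P|$. Kurz, Napel and Nohn \cite{kurz} proved a bound of this aggregate kind for the nucleolus of weighted majority games. Aziz et al.\ \cite{aziz} tested the depot distance experimentally as a proxy for the Shapley value of traveling salesperson games. We know of no earlier player-wise comparison of the (happy) nucleolus with the radial price.

We determine the worst case for a single player in capacitated routing games.
\begin{itemize}
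\item For each $k\geq2$, the nucleolus can exceed the radial price by an arbitrarily large multiple of $\delta$ (Section~\ref{sec:nuc}).
\item The happy nucleolus satisfies $-O(\delta\log k)\leq\HN(p)-r_p\leq O(\delta\,\Gamma(k))$ for all $p$, regardless of the number of players and the diameter of the instance (Section~\ref{sec:upper}).
\item Both bounds are attained up to constant factors by graph metrics (Section~\ref{sec:lower}).
\item For $n$ uniformly random players in the unit square and $k\leq n^{1/2-\varepsilon}$, the difference $k\HN(p)-2w(d,p)$ tends to zero in probability, uniformly in $p$. This fails if $k/\sqrt n\to\infty$ (Section~\ref{sec:random}).
\end{itemize}

Happiness alone does not give our upper bound. Place one player at each of the points $1,\dots,k$ of a line, with the depot at $0$. Charging the entire cost $2k$ to the last player is a happy core allocation, and it deviates from $r$ by $(2k-2)\delta$.

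Our proof uses the classical fact that the nucleolus balances the excesses between any two players \cite{schmeidler,mps}, and an ordering of the players due to Sekanina \cite{sekanina}. The stopping argument in Lemma~\ref{lem:cheap} is modeled on the rising sun lemma and the John--Nirenberg inequality \cite{john}. The logarithmic prices in Theorem~\ref{thm:under} imitate the standard extremal example for that inequality.

\section{Relation Between Nucleolus and Radial Price}
\label{sec:nuc}

The nucleolus has to distribute the additional amount $c(P)-\HV$. We begin by showing that it may take this amount from one part of the instance and charge it to another.

\begin{theorem}\label{thm:nuc}
For all integers $k\geq2$ and $m\geq1$, there is a capacitated routing game on the real line with $\delta=1$ and $\HN=r$, in which some player $q$ has $r_q=2m/k$ and $\Nuc(q)=2m$.
\end{theorem}

\begin{proof}
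The depot is at $0$. The set $A$ consists of $k$ players at each of $1,\dots,m$ and one more player $q$ at $m$. Let $M\coloneqq2m|A|+1$. The set $B$ consists of $k$ players at each of $-1,\dots,-(M-1)$ and a set $Z$ of $Kk+1$ players at $-M$, where $K$ is chosen below. Let $P\coloneqq A\cup B$.

Each occupied location has at least $k$ players. Averaging over its $k$-subsets shows that no happy allocation charges this location more than $r$ does. Thus $\HV=r(P)$, and $\HN=r$ by symmetry.

For a unit segment $I$ between consecutive integers, let $n_I(S)$ count the players of $S$ that $I$ separates from the depot. Then $c(S)=\sum_I2\lceil n_I(S)/k\rceil$. Indeed, this is a lower bound, and it is attained by grouping the players on each side from the outside in. For $S=A$ and $S=B$, every nonzero $n_I(S)$ is $1$ modulo $k$. Hence, for $p\in Z$,
\begin{equation}\label{eq:line}
c(A)-c(A\setminus\{q\})=2m,\qquad c(B)-r(B)\geq M,\qquad c(B\setminus\{p\})=r(B\setminus\{p\})\enspace.
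\end{equation}

Let $x\coloneqq\Nuc$. As $x$ maximizes the minimum excess, LP duality yields a random coalition $S$ that always has minimum excess and contains every player with the same probability $\alpha$. This implies $0\leq x_v\leq c(\{v\})$ for all $v\in P$. If $x_v<0$, then $S$ never contains $v$, so $S=\emptyset$, although $P\setminus\{v\}$ has negative excess. If $x_v>c(\{v\})$, then $S$ always contains $v$, so $S=P$, although $\{v\}$ has negative excess.

In particular, $\Delta\coloneqq x(B)-r(B)\geq c(B)-x(A)-r(B)\geq1$. Moreover, $x(Z)-r(Z)\leq c(P)-r(Z)$, and the right-hand side does not depend on $K$. For large $K$, some $p\in Z$ therefore has $x_p-r_p<1/|A|$.

Costs are additive across the two sides of the depot. So $S\cap A$ and $S\cap B$ have minimum excess among the subsets of $A$ and $B$, respectively. By $c\geq r$ and \eqref{eq:line},
\[
-\alpha\Delta\ \leq\ \mathbb{E}\big[\excess(S\cap B,x)\big]\ \leq\ \excess(B\setminus\{p\},x)\ =\ -\Delta+x_p-r_p\enspace.
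\]
It follows that $1-\alpha<1/|A|$, so $A\subseteq S$ with positive probability. Thus $\excess(A,x)\leq\excess(A\setminus\{q\},x)$, which gives $x_q\geq2m=c(\{q\})$.
\end{proof}

\section{Player-Wise Bounds for the Happy Nucleolus}
\label{sec:upper}

In this section, we prove our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, in every capacitated routing game and for every player $p$,
\[
-24\,\delta\,\lceil\log k\rceil\ \leq\ \HN(p)-r_p\ \leq\ C\,\delta\,\Gamma(k)\enspace.
\]
\end{theorem}

We first arrange the players in a sequence with short steps. We then show that a tour with small excess and one cheap player contains many cheap players. Such a tour cannot pass close to a long stretch of expensive players, since exchanging the two groups would create a negative excess.

\subsection{Exchanging Players Between Tours}

Let $y\coloneqq\HN$ and $n\coloneqq|P|$. The case $\delta=0$ is trivial, so we scale the metric to $6\delta=1$. By Sekanina's theorem \cite{sekanina}, the vertices of a tree can be ordered, starting at any given vertex, so that consecutive vertices are at most three edges apart. We apply this to a minimum spanning tree, starting at $d$, and name the players $1,\dots,n$ in the resulting order.

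For the analysis, we add \emph{dummies} $0,-1,-2,\dots$, which are located at the depot and have price $0$. Now consecutive players are at distance at most $1/2$. In this section, intervals are intervals of integers. A \emph{full tour} is a set of exactly $k$ players, dummies included. We write $e(T)\coloneqq\len(T)-y(T)$, so that $e(T)=\excess(T\cap P,y)$ whenever $|T|\leq k$.

Suppose that $Y\subseteq S$, that $X\cap S=\emptyset$, and that $X$ lies in $[u,u+h]$ or in $[u-h,u]$ for some $u\in S$. A detour from $u$ of length at most $h$ visits $X$, and skipping $Y$ does not increase the length. Hence
\begin{equation}\label{eq:exchange}
e\big((S\setminus Y)\cup X\big)\ \leq\ e(S)+y(Y)-y(X)+h\enspace.
\end{equation}

\begin{lemma}\label{lem:basic}
The following statements hold, dummies included.
\begin{itemize}
\item[(a)] Every full tour $T$ has $e(T)\geq0$, and every player lies in a full tour with $e(T)=0$.
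\item[(b)] If $T$ is a full tour with $p\in T$ and $q\notin T$, then there is a full tour $S$ with $q\in S$, $p\notin S$ and $e(S)\leq e(T)$.
\item[(c)] The prices of consecutive players differ by at most $1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first statement is happiness. By maximality of $y(P)$, each $p\in P$ lies in a coalition of excess $0$, and hence in a tour of excess $0$. We fill this tour with dummies. A dummy lies in a full tour consisting of dummies.

(b) If $p$ or $q$ is a dummy, the construction in (a) gives $S$ with $e(S)=0$. For $p,q\in P$, let $s_{pq}$ be the minimum excess of a coalition that contains $p$ but not $q$. By happiness, it is attained by a tour. If $s_{pq}<s_{qp}$, moving a small amount of cost from $p$ to $q$ increases $\theta(y)$ lexicographically. So $s_{qp}\leq s_{pq}\leq e(T)$, and we fill a tour attaining $s_{qp}$ with dummies.

(c) Let $|p-q|=1$, and let $T$ minimize $e(T)$ among the full tours that contain $p$ but not $q$. Let $T'\coloneqq(T\setminus\{p\})\cup\{q\}$. Applying (b) to $T'$ and using \eqref{eq:exchange}, we get $e(T)\leq e(T')\leq e(T)+y_p-y_q+1$.
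\end{proof}

\subsection{Prices Below the Radial Price}

Let $\ell(h)\coloneqq\lceil\log(h+1)\rceil$. Then $\ell(\lfloor h/2\rfloor)=\ell(h)-1$ for all integers $h\geq1$.

\begin{lemma}\label{lem:cheap}
Let $R$ be a set of $k-1$ players, dummies included, and let $0\leq h\leq k-1$. Then there is a set $Y\subseteq R$ with $|Y|=h$ and $y(Y)\leq h\cdot\big(e(R)+4\ell(h)\big)$.
\end{lemma}

\begin{proof}
We use induction on $h$, for all sets $R$ simultaneously. The case $h=0$ is trivial. Let $h\geq1$ and $\tau\coloneqq e(R)+4\ell(h)$, and let $Y$ consist of the first $h$ players of $R$ in our order. Suppose for a contradiction that $y(Y)>h\tau$.

A \emph{gap} of a set $T$ is a player $q\notin T$ with $q+1\in T$. Let $q^*$ be a gap of $R$ of maximum price, and let $T\coloneqq R\cup\{q^*\}$. By \eqref{eq:exchange}, $e(T)\leq e(R)-y_{q^*}+1$. Each gap of $T$ is a gap of $R$ or equals $q^*-1$. So Lemma~\ref{lem:basic}(c) gives
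\begin{equation}\label{eq:gap}
e(T)+y_q\ \leq\ e(R)+2\qquad\text{for every gap $q$ of $T$.}
\end{equation}

Some maximal interval $I\subseteq T$ satisfies $\sum_{i\in Y\cap I}(y_i-\tau)>0$. Let $q$ be the gap preceding $I$, and let $p$ be the first element of $I$ with
\[
\sum_{i\in Y\cap(q,p]}(y_i-\tau)\ >\ 0\enspace.
\]
Then $p\in Y$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:gap}, there is a full tour $S$ with $q\in S$, $p\notin S$ and $\sigma\coloneqq e(S)+y_q\leq e(R)+2$.

Let $u$ be the last element of $S$ before $p$, so that $q\leq u<p$. The set $W\coloneqq Y\cap(u,p]$ is disjoint from $S$. By the choice of $p$, its average price exceeds $\tau$. It contains all of $(u,p]$ except possibly $q^*$. With $j\coloneqq\lfloor|W|/2\rfloor$, we thus have
\[
j+1\leq|W|\leq h,\qquad p-u\leq|W|+1\leq2(j+1),\qquad\ell(j)\leq\ell(h)-1\enspace.
\]
Let $X$ consist of the $j+1$ most expensive players of $W$. Then $y(X)>(j+1)\tau$.

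Since $e(S\setminus\{q\})\leq\sigma$ and $j<h$, induction gives a set $Y'\subseteq S\setminus\{q\}$ with $|Y'|=j$ and $y(Y')\leq j(\sigma+4\ell(j))$. We replace $Y'\cup\{q\}$ by $X$ in $S$. By \eqref{eq:exchange}, the resulting full tour has excess at most
\[
\sigma+y(Y')-y(X)+(p-u)\ <\ (j+1)\big(\sigma+4\ell(j)-\tau+2\big)\ \leq\ 0\enspace.
\]
This contradicts Lemma~\ref{lem:basic}(a).
\end{proof}

From now on, let $\lambda\coloneqq4\ell(k-1)=4\lceil\log k\rceil$.

\begin{proof}[Proof of the left inequality in Theorem~\ref{thm:main}]
Let $T$ be a full tour with $p\in T$ and $e(T)=0$. Then $R\coloneqq T\setminus\{p\}$ has $e(R)\leq y_p$. Lemma~\ref{lem:cheap} with $h=k-1$ gives
\[
k\,r_p\ \leq\ \len(T)\ =\ y_p+y(R)\ \leq\ k(y_p+\lambda)\enspace.
\]
Undoing the scaling multiplies $\lambda$ by $6\delta$.
\end{proof}

\subsection{Prices Above the Radial Price}

Fix $p\in P$, and let $\mu$ be the minimum price in $[p-k,p]$. The full tour $(p-k,p]$ has length at most $2w(d,p)+k$, so happiness implies
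\begin{equation}\label{eq:mu}
\mu\ \leq\ r_p+1\enspace.
\end{equation}
For $U\geq0$, we measure how far we have to go back from $p$ until the price is at most $\mu+U$:
\[
h(U)\ \coloneqq\ \min\{h\geq0:y_{p-h}\leq\mu+U\}\enspace.
\]
This function is non-increasing, and $h(0)\leq k$.

\begin{lemma}\label{lem:doubling}
If $U\geq0$ and $U'\geq2U+\lambda+2$, then $h(U)\geq(U'-2U-\lambda-1)\cdot h(U')$.
\end{lemma}

\begin{proof}
Write $h\coloneqq h(U)$ and $h'\coloneqq h(U')$. We may assume $h'\geq1$. Let $v\coloneqq p-h$, so that $v\neq p$.

We first find a full tour of excess at most $U+1$ that contains $p$ but not $v$. Let $T$ be a full tour with $p\in T$ and $e(T)=0$. If $v\notin T$, we take $T$. Otherwise, let $q$ be the last player before $p$ that is not in $T$. Then $q\geq p-k$, and hence $y_q\geq\mu$. By \eqref{eq:exchange}, replacing $v$ by $q$ gives excess at most $y_v-\mu+1\leq U+1$.

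Lemma~\ref{lem:basic}(b) now yields a full tour $S$ with $v\in S$, $p\notin S$ and
\[
\sigma\ \coloneqq\ e(S)+y_v\ \leq\ \mu+2U+1\enspace.
\]
All prices in $X\coloneqq(p-h',p]$ exceed $\mu+U'$. We claim that $S\cap X=\emptyset$. Otherwise, let $u$ be the last element of $S\cap X$. Then $u+1\in X\setminus S$, and replacing $v$ by $u+1$ in $S$ gives excess at most $\sigma-y_{u+1}+1<0$, which is impossible.

By Lemma~\ref{lem:cheap}, there is a set $Y\subseteq S\setminus\{v\}$ with $|Y|=h'-1$ and $y(Y)\leq(h'-1)(\sigma+\lambda)$. We replace $Y\cup\{v\}$ by $X\subseteq[v,v+h]$. Happiness and \eqref{eq:exchange} give
\[
0\ \leq\ h'(\sigma+\lambda)-h'(\mu+U')+h\ \leq\ h-h'(U'-2U-\lambda-1)\enspace.\qedhere
\]
\end{proof}

Roughly speaking, doubling the price level $U$ divides the distance $h(U)$ by a factor that itself doubles in each step. Only about $\sqrt{2\log k}$ such steps are possible.

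\begin{proof}[Proof of the right inequality in Theorem~\ref{thm:main}]
Let $b\coloneqq\lceil\log(\lambda+1)\rceil$ and $U_j\coloneqq j\,2^{b+j}$ for $j\geq0$. Then
\[
U_{j+1}-2U_j-\lambda-1\ \geq\ 2^{b+j+1}-2^b\ \geq\ 2^{b+j}\enspace,
\]
so Lemma~\ref{lem:doubling} gives $k\geq h(U_0)\geq2^{bJ+J(J-1)/2}\,h(U_J)$ for every $J\geq0$. We choose $J\coloneqq\big\lceil\sqrt{2\log k+b^2}-b+\frac12\big\rceil$. Then
\[
2bJ+J(J-1)\ =\ \big(J+b-\tfrac12\big)^2-\big(b-\tfrac12\big)^2\ >\ 2\log k\enspace.
\]
Hence $h(U_J)=0$, and \eqref{eq:mu} implies $y_p\leq r_p+1+J\,2^{b+J}$. Finally, $J\leq\sqrt{2\log k}+\frac32$ and
\[
b+J\ \leq\ \sqrt{2\log k}+\frac{b^2}{2\sqrt{2\log k}}+\frac32\ =\ \sqrt{2\log k}+O(1)\enspace,
\]
because $b=\log\log k+O(1)$. Thus $y_p-r_p\leq O(\Gamma(k))$, and we undo the scaling.
\end{proof}

\begin{remark}
We used the happy nucleolus only through Lemma~\ref{lem:basic}. So Theorem~\ref{thm:main} holds for every happy core allocation whose excess vector cannot be improved by a transfer between two players.
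\end{remark}

\section{Tightness of Both Bounds}
\label{sec:lower}

We now give matching examples. Each uses the shortest-path metric of a graph. A \emph{crowd} is a set of $k$ players at one vertex. A \emph{road} is a path that starts at the depot, has edges of length at most $1$, and carries a crowd at each inner vertex. Roads keep the spacing small.

\subsection{An Expensive Player}

\begin{theorem}\label{thm:over}
For every sufficiently large $k$, there is a capacitated routing game with $0<\delta\leq2$ and a player $p$ with $\HN(p)-r_p=\Omega(\Gamma(k))$. In this game, $\HN=\Nuc$.
\end{theorem}

We first construct the prices, and then a game that realizes them.

\begin{lemma}\label{lem:profile}
Let $J\geq1$ be an integer and $N\coloneqq2^{(J+1)(J+2)/2}$. There are numbers $1<f_1\leq\dots\leq f_{N-1}=f_N$ with sum $2N$ such that $f_N\geq(J-1)2^J/96$ and
\begin{equation}\label{eq:profile}
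2(f_z-f_i)+\sum_{x=1}^{z}(f_x-2f_i)^+\ \leq\ z-i\qquad\text{for all }1\leq i<z\leq N\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_j\coloneqq j(j+1)/2$. Let $g$ be the continuous function on $[0,\infty)$ with $g(0)=0$ and slope $2^j$ on $[u_j,u_{j+1}]$. Then $g(u_j)=(j-1)2^j+1$. We claim that
\begin{equation}\label{eq:integral}
\int_0^1\big(g(u-\log\xi)-2g(u)\big)^+\,\mathrm{d}\xi\ \leq\ 24\qquad\text{for all }u\geq0\enspace.
\end{equation}
Let $u\in[u_j,u_{j+1}]$. Then $g(u+j+1)=2g(u)+2^{j+1}-1$, and the slope to the right of $u$ is at least $2^j$. Hence $g(u+s_0)\leq2g(u)$ for $s_0\coloneqq(j-1)^+$. The integrand in \eqref{eq:integral} is therefore at most the integral of $g'(u+s)$ over $\{s:s_0\leq s\leq-\log\xi\}$. All linear pieces after $u_{j+1}$ have length at least $j+2$, so $g'(u+s)\leq2^{j+1+s/(j+2)}$ for almost all $s\geq0$. Exchanging the order of integration bounds the left-hand side of \eqref{eq:integral} by
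\[
\int_{s_0}^\infty g'(u+s)\,2^{-s}\,\mathrm{d}s\ \leq\ 2^{j+1}\int_{j-1}^\infty2^{-s\frac{j+1}{j+2}}\,\mathrm{d}s\ =\ \frac{j+2}{(j+1)\ln2}\cdot2^{\frac{3(j+1)}{j+2}}\ \leq\ \frac{16}{\ln2}\ <\ 24\enspace.
\]

For $\rho\in(0,N]$, let $\varphi(\rho)\coloneqq g(\min\{\log(N/\rho),u_J\})$. This function is non-increasing. It equals $g(u_J)$ for $\rho\leq2^{J+1}$, and its slope has absolute value at most $2^{J-1}/(\rho\ln2)\leq1$ for larger $\rho$. For every integer $\rho\in[1,N]$, we have
\begin{equation}\label{eq:sum}
\sum_{t=1}^{\rho}\big(\varphi(t)-2\varphi(\rho)\big)^+\ \leq\ 48(\rho-1)\enspace.
\end{equation}
Indeed, the sum vanishes if $\rho\leq2^{J+1}$. Otherwise, it is at most the corresponding integral over $(0,\rho]$, which is at most $24\rho$ by \eqref{eq:integral} with $u=\log(N/\rho)$.

Let $f_x\coloneqq\beta+\varphi(N+1-x)/96$, where $\beta$ makes the sum equal to $2N$. Since $\varphi(N)=0$, inequality \eqref{eq:sum} for $\rho=N$ shows that $\beta\geq3/2$. Only \eqref{eq:profile} remains to be checked. Inequality \eqref{eq:sum} for $\rho=N+1-i$ gives $\sum_{x=i+1}^N(f_x-2f_i)^+\leq(N-i)/2$. These terms are non-decreasing in $x$, so the first $z-i$ of them sum to at most $(z-i)/2$. The terms with $x\leq i$ vanish, and $2(f_z-f_i)\leq(z-i)/48$.
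\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
We apply Lemma~\ref{lem:profile} with the largest $J$ for which $N\leq k$. Then $J>\sqrt{2\log k}-\frac52$, so $f_N=\Omega(\Gamma(k))$.

\emph{The instance.} The \emph{street} is a path starting at $d$. It carries players $a_1,\dots,a_N$, where $a_x$ is at distance $\pi_x\coloneqq\min\{x+1,N\}$ from $d$. For each $i<N$, a separate road of length $D_i\coloneqq kf_i$ leads from $d$ to a further crowd, called \emph{town} $i$. A single edge of length $D_i-\pi_i>0$, called \emph{highway} $i$, joins town $i$ to the location of $a_i$. The highways do not change any distance from the depot. The street and the roads show that $\delta\leq2$.

Let $y$ charge $f_x$ to $a_x$ and the radial price to all players in crowds. A player in town $i$ thus pays $2f_i$. We will show that $y=\HN=\Nuc$. This proves the theorem, since $r_{a_N}\leq2$.

\emph{Bounding the excesses.} We claim that $y$ is happy and that
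\begin{equation}\label{eq:separate}
\excess(S,y)\ \geq\ f_x\qquad\text{if $x<N$ and $S$ contains exactly one of $a_x$ and $a_N$.}
\end{equation}
It suffices to prove both statements for tours $S$. Let $X\coloneqq\{x:a_x\in S\}$. If $X=\emptyset$, we are done because $r$ is happy. Otherwise, let $z\coloneqq\max X$. Among the players of $S$ in crowds, let $v$ be farthest from the depot, say at distance $\rho$ on road $i$. If there is no such player, let $\rho\coloneqq0$. There are two cases.
\begin{itemize}
\item[(a)] There is no such player $v$, or a shortest path from $v$ to $a_z$ passes through $d$.

Then $c(S)\geq2\rho+2\pi_z$, and the players in crowds pay at most $2\rho$ in total. So the excess is at least $2\pi_z-\sum_{x\in X}f_x$. If $z=N$, this equals $\sum_{x\notin X}f_x$. If $z<N$, it is at least $f_z$, because
\[
f_z+\sum_{x\in X}f_x\ \leq\ f_1+\dots+f_{z+1}\ \leq\ 2(z+1)\ =\ 2\pi_z\enspace.
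\]
Either bound implies the claim.

\item[(b)] A shortest path from $v$ to $a_z$ leaves road $i$ along highway $i$.

Then $w(v,a_z)\geq(D_i-\rho)+(D_i-\pi_i)+|\pi_z-\pi_i|$. The triangle $d,v,a_z$ gives $c(S)\geq2D_i+2(\pi_z-\pi_i)^+$. The at most $k-|X|$ players in crowds pay at most $2f_i$ each. Hence
\[
\excess(S,y)\ \geq\ 2(\pi_z-\pi_i)^++\sum_{x\in X}(2f_i-f_x)\enspace.
\]
We show that the right-hand side is at least $f_z$, which implies the claim. This is clear if $f_z\leq f_i$. Otherwise, $i<z$ and $i\leq N-2$, so $2(\pi_z-\pi_i)\geq z-i$. By \eqref{eq:profile}, the right-hand side is then at least
\[
(z-i)+(2f_i-f_z)-\sum_{x=1}^z(f_x-2f_i)^+\ \geq\ f_z\enspace.
\]
\end{itemize}

\emph{Identifying the happy nucleolus.} The street and the crowds partition $P$ into tours of excess $0$. So $y(P)=\HV=c(P)$, and $y'\coloneqq\HN=\Nuc$ has the same total as $y$ on each of these tours. By symmetry, $y'$ agrees with $y$ on all crowds.

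Suppose that $y'\neq y$, and let $x$ be the smallest index with $y'_{a_x}\neq f_x$. Then $x<N$. A coalition with different excesses under $y$ and $y'$ contains some but not all of $a_x,\dots,a_N$. By \eqref{eq:separate}, its excess under $y$ is at least $f_x$. Thus all coalitions with excess below $f_x$ under $y$ have the same excess under $y'$.

Under $y'$, at least one further coalition has excess below $f_x$. If $y'_{a_x}<f_x$, then the street without $a_x$ has excess at most $y'_{a_x}<f_x$. If $y'_{a_x}>f_x$, then $a_x$ together with $k-1$ players of town $x$ has cost $2kf_x$ and excess $2f_x-y'_{a_x}<f_x$. So $\theta(y')$ is lexicographically smaller than $\theta(y)$, a contradiction.
\end{proof}

\subsection{A Cheap Player}

A logarithmic discount can be forced on the entire happy core.

\begin{theorem}\label{thm:under}
For every $k\geq8$, there is a capacitated routing game with $0<\delta\leq2$ and a player $q$ such that every happy core allocation, and in particular $\HN$, charges $q$ at most $r_q-\frac12\ln\lfloor k/4\rfloor+1$.
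\end{theorem}

\begin{proof}
\emph{The instance.} Let $M\coloneqq\lfloor k/4\rfloor$ and $D\coloneqq k^2$. The \emph{comb} is the tree with vertices $(j,l)$ for $0\leq j,l\leq M$, and with unit edges from $(j,0)$ to $(j+1,0)$ and from $(j,l)$ to $(j,l+1)$. Every comb vertex is joined to $d$ by an edge of length $D$. In addition, a road of length $D$ leads from $d$ to $(M,0)$. We place one player at each $(j,l)$ with $l<M$, and $k-M$ players at each \emph{tip} $(j,M)$. The $k$ players with first coordinate $j$ form the \emph{tooth} $T_j$, and $c(T_j)\leq2D+M$. All players on the comb have radial price $2k$. One player will be removed at the end.

\emph{A happy allocation.} Let $\psi(s)\coloneqq\frac12\big(\ln\frac{M}{1+s}\big)^+$. For all integers $j,h\geq0$,
\begin{equation}\label{eq:psi}
\sum_{l\geq0}\big(\psi(j+l)-\psi(j+h)\big)^+\ \leq\ \frac12\sum_{l=0}^{h-1}\ln\frac{1+h}{1+l}\ =\ \frac12\sum_{i=1}^{h}i\ln\Big(1+\frac1i\Big)\ \leq\ \frac h2\enspace.
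\end{equation}
Let $y$ charge the radial price to the players in crowds, and $2k-\psi(j+l)$ to the player at $(j,l)$ for $l<M$. The players at the tip $(j,M)$ pay equal amounts such that $y(T_j)=2D+M$. By \eqref{eq:psi} with $h=M$, their price lies between $2k$ and $2k+\frac{3M/2}{k-M}\leq2k+\frac{2M}{k}$.

To prove happiness, it suffices to consider a closed walk that meets $d$ only at its ends, and a set $T$ of at most $k$ players on it. We show that $y(T)$ is at most the length of the walk. If the walk avoids the comb, this holds because $r$ is happy. Otherwise, the visited comb vertices form a subtree $K$, and the length is at least $2D+|K|-1$.

If $K$ contains no tip, then $y(T)\leq2D$. If $K$ contains at least two tips, then $|K|-1\geq2M$ and $y(T)\leq2D+2M$. So let $(j,M)$ be the only tip in $K$. If $(j,0)\notin K$, then $T$ is a proper subset of $T_j$, and $y(T)\leq2D+M-(2k-\psi(0))\leq2D$.

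In the remaining case, $K$ consists of the $M+1$ vertices of tooth $j$ and $h\geq0$ further vertices. Each further vertex $(j',l')$ satisfies $j'+l'\leq j+h$. If the walk visits a crowd, then $(M,0)\in K$ and thus $\psi(j+h)=0$. So all players of $T\setminus T_j$ pay at most $\tau\coloneqq2k-\psi(j+h)>0$. Using \eqref{eq:psi}, we get
\[
y(T)\ \leq\ k\tau+\sum_{v\in T_j}(y_v-\tau)^+\ =\ y(T_j)+\sum_{v\in T_j}(\tau-y_v)^+\ \leq\ 2D+M+\frac h2\enspace.
\]
Hence $y$ is happy.

\emph{Removing a player.} We remove the player at $(0,0)$ and keep all distances. Let $P$ be the remaining player set and $R\coloneqq T_0\cap P$. The road and the comb show that $\delta\leq2$.

The restriction of $y$ to $P$ is happy, so every $y'$ in the happy core has $y'(P)\geq y(P)$. The crowds and the teeth $T_1,\dots,T_M$ have excess $0$ under $y$, so $y'$ charges none of these sets more than $y$ does. Therefore
\[
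y'(R)\ \geq\ y(R)\ =\ 2D+M-2k+\psi(0)\enspace.
\]
Let $q$ be the player at $(1,0)$. The tour $R\cup\{q\}$ costs at most $2D+M+1$. Thus $y'_q\leq2k-\psi(0)+1=r_q-\frac12\ln M+1$.
\end{proof}

\section{The Happy Nucleolus of Random Euclidean Instances}
\label{sec:random}

Random instances have small spacing, so Theorem~\ref{thm:main} describes all their prices at once.

\begin{cor}\label{cor:random}
Fix a depot in $[0,1]^2$, draw $n$ players independently and uniformly from $[0,1]^2$, and let $w$ be the Euclidean metric. With probability tending to $1$, for all $k\geq2$,
\[
E_k\ \coloneqq\ \max_{p\in P}\big|k\,\HN(p)-2w(d,p)\big|\ =\ O\Big(k\,\Gamma(k)\sqrt{\tfrac{\log n}{n}}\Big)\enspace.
\]
In particular, $E_k\to0$ in probability if $k\leq n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. If $k/\sqrt n\to\infty$, then $E_k\to\infty$ in probability.
\end{cor}

\begin{proof}
Divide the square into $\lfloor\sqrt{n/(2\ln n)}\rfloor^2$ equal square cells. Each cell is empty with probability at most $n^{-2}$. If no cell is empty, then $\delta=O(\sqrt{\log n/n})$, and Theorem~\ref{thm:main} gives the first two statements.

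Now let $k/\sqrt n\to\infty$, and choose $\eta=\eta(n)\to0$ with $\eta k/\sqrt n\to\infty$. Charging each player the distance to the nearest other point of $P\cup\{d\}$ is happy, because a tour has to leave each of its players. For a fixed player, this distance is below $\eta/\sqrt n$ with probability at most $\pi\eta^2$. By Markov's inequality, $\HV\geq\eta\sqrt n/2$ with probability tending to $1$. In this case, the average of $k\,\HN(p)$ is at least $\eta k/(2\sqrt n)$, whereas $2w(d,p)\leq2\sqrt2$.
\end{proof}

The corollary is asymptotic, and we have not optimized its constants. It gives no useful guarantee for the instances with $n=1000$ and $k=50$ in \cite{ebert}, where $k>\sqrt n$.

\section{Future Research Directions}

The examples in Section~\ref{sec:lower} are graph metrics with long edges that carry no players. We do not know whether $\Gamma(k)$ can be replaced by a smaller function in the Euclidean plane. For random instances, even an error of $O(\delta)$ seems possible.

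Corollary~\ref{cor:random} leaves open the capacities of order $\sqrt n$. Here, the local detours cost about as much as the trips to the depot, and it would be interesting to find the limiting distribution of the individual prices.

Finally, our exchanges rely on unit demands. With arbitrary unsplittable demands, a tariff would also have to reflect how well the demands can be packed. We leave open whether a player-wise bound holds in that setting.

\end{document}
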